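# EXACT SOLUTION OF WELL-CONDITIONED LINEAR COMPLEMENTARITY PROBLEMS IN MATRIX MULTIPLICATION TIME

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The modulus algorithm of van Bokhoven, as extended by Kappel and Watson, solves a linear complementarity problem of order $m$ exactly when certain Cayley transforms are contractions in weighted $p$-norms. Its operation bound is at least cubic in $m$. We give a randomized block version that applies to every P-matrix and always returns the exact solution. It takes an expected $O(\kappa^{18}m^\omega\log^8(m\kappa))$ arithmetic operations, where $\kappa$ bounds a Euclidean condition number and $\omega>2$ is an exponent for matrix multiplication. The bound depends neither on the right-hand side nor on the number of digits in the data. If the Cayley transform has spectral norm at most $1-1/N$, the count falls to $O(m^\omega+m^2N^4\log^6(mN))$. Contractions in weighted $p$-norms are reduced to this case by a preliminary scaling.

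Key Words: linear complementarity problem, P-matrix, modulus algorithm, principal pivot, random sketch, fast matrix multiplication.

## 1. INTRODUCTION.

Let $M\in R^{m\times m}$ and $q\in R^m$. A solution of the linear complementarity problem $(q,M)$ is a pair of vectors with
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad y^\top x=0.$$
Quadratic programs, contact problems and free boundary problems all take this form. There is exactly one solution for each $q$ precisely when $M$ is a P-matrix [5].

van Bokhoven [23] rewrote the problem as $z=D|z|+b$, where $D=(I+M)^{-1}(I-M)$. His modulus algorithm iterates until the sign of one component of $z$ is certain, eliminates that component, and repeats. Kappel and Watson [11, Theorems 3 and 4] proved that this algorithm and a block version of it succeed if the Cayley transform of every principal pivot submatrix is a contraction in some weighted $p$-norm. When the components of the solution differ widely in size, either version needs $m$ cycles. For a dense matrix the bound is therefore cubic even when the contraction factor is fixed.

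The modulus algorithm has since been applied to further classes [20] and accelerated by extrapolation [9]. Under bounds on $\|D\|_\infty$, Radons [18] gave a signed Gaussian elimination, and Chen and Xia [3] obtained linear pivot bounds. The operation counts for dense matrices remain cubic or worse.

Other methods handle ill-conditioning far better. These include interior point methods for sufficient matrices [12,7,13], and the recent algorithms for $\ell_p$ contractions, for even $p$ [6], for fixed finite $p$ [17], and for $p=\infty$ (due to OpenAI, see [8]). Their bounds for an exact solution grow with the number of digits required. The same is true of linear programming in matrix multiplication time [4].

This paper weakens the hypothesis of Kappel and Watson and lowers the cost. In each statement below the algorithm is randomized, the answer is exact, and the count is of expected arithmetic operations.

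- For every P-matrix whose condition number (2) is at most $\kappa$, the cost is $O(\kappa^{18}m^\omega\log^8(m\kappa))$ (Theorem 1).
- If $\|D\|_2\le1-1/N$, it is $O(m^\omega+m^2N^4\log^6(mN))$ (Theorem 2).
- If $D$ alone has norm at most $1-1/N$ in an unknown weighted $p$-norm, whose weights differ by a factor at most $2^N$, it is $O(N^4m^\omega\log^6(mN))$ (Theorem 3).

For fixed $\kappa$ or $N$, these match the best known cost of one dense linear system up to logarithmic factors, and Theorem 2 loses no such factor. We know of no earlier subcubic bound independent of the number of digits, even for symmetric positive definite $M$ with bounded condition number.

The obstacle is that each pivot depends on the preceding ones, so the pivots cannot be grouped in advance. Moreover, the reduced right-hand side may be arbitrarily small compared with the data. We therefore pivot exactly, but on a hierarchy of small random sketches of the equations, and read the next signs from a sketch. The tools are borrowed from block elimination [2], the update schedule of Bentley and Saxe [1], sketched inner products [19], and greedy sparse recovery [16,22].

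## 2. NOTATION.

Assume $m\ge2$. An unmarked norm is the Euclidean or spectral norm. The matrix $E_B$ consists of the columns of $I$ indexed by $B$. Vectors indexed by a subset are extended by zeros when necessary. The letter $\Delta$ denotes a diagonal matrix with entries in $[-1,1]$.

With $b=-(I+M)^{-1}q$, the substitution $x=|z|+z$, $y=|z|-z$ makes $(q,M)$ equivalent to
$$z=D|z|+b \tag{1}$$
[11, Theorem 1]. In analogy with the condition number of Zamani and Hladík [25], put
$$\kappa(D)=\max_\Delta\|(I-D\Delta)^{-1}\|, \tag{2}$$
with the value $\infty$ if one of these matrices is singular.

We have $(I+M)(I-D\Delta)=(I-\Delta)+M(I+\Delta)$. The determinant of the right side is affine in each $\Delta_{jj}$, and its values at the vertices of the cube are $2^m$ times the principal minors of $M$. Thus $\kappa(D)$ is finite exactly when $M$ is a P-matrix. The solution of (1) is then denoted by $z^*$.

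If $\|D\|<1$, then $\kappa(D)\le1/(1-\|D\|)$. However, a bound on $\kappa(D)$ does not force contraction. The P-matrices of order three in [11, Section 3] have eigenvalues in the left half-plane, so they violate the hypothesis used there. Block diagonal sums of copies of one of them have $\kappa(D)$ independent of $m$.

An operation is an arithmetic operation, a comparison, or the drawing of a random bit. Norms are compared through their squares. Fix $\omega\in(2,3]$ such that a recursive bilinear algorithm with rational coefficients multiplies matrices of order $m$ in $O(m^\omega)$ operations. Inversion has the same cost [2].

A *sign matrix* with $R$ rows has independent entries $\pm R^{-1/2}$, each sign equally likely. We use the following consequence of [24, Theorem 5.39]. There is a constant $c_0$ such that, if $0<\delta,\pi<1$ and $R\ge c_0\delta^{-2}(d+\ln(2/\pi))$, then with probability at least $1-\pi$ a sign matrix $H$ satisfies
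$$|\langle Hx,Hy\rangle-\langle x,y\rangle|\le\delta\|x\|\|y\| \tag{3}$$
for all $x,y$ in a given subspace of dimension $d$.

## 3. DERIVATION OF THE SKETCHED PROBLEMS.

In this section and the next, $\kappa\ge\kappa(D)$ is a given integer and $\lambda=\log_2(m\kappa)$.

**Lemma 1.**

a) If $|u|\le|z|$, then $\|z\|\le\kappa\|z-Du\|$.

b) $\|D\|\le\kappa$ and $\|(I-\Delta D)^{-1}\|\le2\kappa^2$.

c) If $\|D'-D\|\le1/(2\kappa)$, then $\kappa(D')\le2\kappa$.

Proof:

For a), write $u=\Delta z$. For b), given $u$, let $z=Du+r$, where $r_j=\pm|u_j|$ has the sign of $(Du)_j$. Then $|z|=|Du|+|u|$, so a) gives $\|Du\|\le\|z\|\le\kappa\|u\|$. The second bound follows from $(I-\Delta D)^{-1}=I+\Delta(I-D\Delta)^{-1}D$. Part c) follows from the Neumann series.

Q.E.D.

The algorithm keeps a set $S$ of indices for which $z_j^*\ne0$ and the sign of $z_j^*$ is known. Let $U$ be its complement. Let $\Delta_S$ carry these signs on $S$ and zeros on $U$, and put $A_S=(I-D\Delta_S)E_S$.

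The remaining columns of $I-D\Delta_S$ are those of $E_U$. Hence there is a projector $P_S$ onto $R^U$ along the range of $A_S$. Applying it to (1) gives the reduced problem
$$z_U^*=\tilde D|z_U^*|+\tilde b,\qquad \tilde D=(P_SD)_{UU},\quad\tilde b=(P_Sb)_U.$$

**Lemma 2.**

We have $\|P_S\|\le\kappa$, and $\kappa(\tilde D_{JJ})\le\kappa$ for every $J\subseteq U$. Let $z\in R^U$ be supported on $J$, and put $r=z-\tilde D|z|-\tilde b$ and $e=\|z-z_U^*\|$. Then
$$e/\kappa\le\|r\|\le2\kappa e,\qquad e\le\kappa\|r_J\|+2\kappa^2\|z^*_{U\setminus J}\|. \tag{4}$$

Proof:

For any $w$, the vector $P_Sw$ is the $U$-part of $(I-D\Delta_S)^{-1}w$. This bounds $P_S$.

Let $\Delta$ and $w$ be supported on $J$, and solve $(I-D(\Delta_S+\Delta))v=w$. Applying $P_S$ gives $(I-\tilde D_{JJ}\Delta_{JJ})v_J=w_J$, and $\|v_J\|\le\kappa\|w\|$. This bounds $\kappa(\tilde D_{JJ})$.

Now $r=(z-z_U^*)-\tilde D(|z|-|z_U^*|)$, so Lemma 1 for $\tilde D$ gives the first part of (4). Take the rows $J$ of the same identity and apply Lemma 1 a) to $\tilde D_{JJ}$. This gives
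$$\|(z-z^*)_J\|\le\kappa\bigl(\|r_J\|+\kappa\|z^*_{U\setminus J}\|\bigr).$$
Adding $\|z^*_{U\setminus J}\|$ gives the second part.

Q.E.D.

For $v=(z,u,\tau)\in R^{2m+1}$ put $Wv=z-Du-\tau b$. A vector $a\in R^m$ is *$s$-sparse* if it has at most $s$ nonzero entries. The vector $v$ is $s$-sparse if $z$ and $u$ vanish outside a common set of $s$ indices. For a set $B$ with known signs put $V_Bc=(E_Bc,\Delta_BE_Bc,0)$, so that $A_B=WV_B$.

A pair of matrices $(L,Y)$ is an *$(S,s)$-sketch with errors $(\epsilon,\beta)$* if the following holds for all $s$-sparse $a$ and $v$, where $a'=P_S^\top a$ and $r=P_SWv$:
$$|\langle La,Yv\rangle-\langle a,r\rangle|\le\epsilon\|a'\|\|r\|,\qquad \|La\|\le(1+\beta)\|a'\|,\qquad \bigl|\|Yv\|-\|r\|\bigr|\le\beta\|r\|.$$
The errors are relative to the reduced residual $r$, however small it is. The pair $(I,W)$ is a sketch without error for $S=\emptyset$.

The next lemma shows that a pivot changes $\epsilon$ only to second order.

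**Lemma 3.**

Let $(L,Y)$ be an $(S,2s)$-sketch with $\epsilon\le1/(4\kappa^3)$ and $\beta\le1/2$. Let $B\subseteq U$ have known signs, with $|B|\le s$. Put
$$C=YV_B,\qquad F=LE_B,\qquad \Pi=I-C(F^\top C)^{-1}F^\top.$$
Then $(\Pi^\top L,\Pi Y)$ is an $(S\cup B,s)$-sketch with errors $(\epsilon+4\kappa^3\epsilon^2,\ \beta+8\kappa^3\epsilon)$.

Proof:

Let $S'=S\cup B$ and $G=E_B^\top P_SA_B=I-\tilde D_{BB}(\Delta_B)_{BB}$. By Lemmas 1 and 2,
$$\|G^{-1}\|\le\kappa,\qquad\|P_SA_B\|\le2\kappa,\qquad\|P_S^\top E_B\|\le\kappa.$$
Hence $\|C\|\le4\kappa$, $\|F\|\le2\kappa$, and $\|F^\top C-G\|\le2\kappa^2\epsilon\le1/(2\kappa)$. So $F^\top C$ has an inverse of norm at most $2\kappa$.

Let $a$ and $v$ be $s$-sparse, and put $a'=P_{S'}^\top a$ and $r=P_{S'}Wv$. Since
$$P_{S'}=P_S-P_SA_BG^{-1}E_B^\top P_S,$$
there are $2s$-sparse vectors $\hat a=a+E_Bc'$ and $\hat v=v+V_Bc$ with $P_S^\top\hat a=a'$ and $P_SW\hat v=r$. We have $E_B^\top r=0$ and $A_B^\top a'=0$. The first sketch inequality therefore gives
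$$\|F^\top Y\hat v\|\le\kappa\epsilon\|r\|,\qquad\|C^\top L\hat a\|\le2\kappa\epsilon\|a'\|.$$

Because $\Pi C=0$ and $\Pi^\top F=0$, we have $\Pi Yv=\Pi Y\hat v$ and $\Pi^\top La=\Pi^\top L\hat a$. These vectors differ from $Y\hat v$ and $L\hat a$ by at most $8\kappa^3\epsilon\|r\|$ and $8\kappa^3\epsilon\|a'\|$, respectively. This proves the two norm inequalities.

Finally,
$$\langle\Pi^\top La,\Pi Yv\rangle=\langle L\hat a,Y\hat v\rangle-(C^\top L\hat a)^\top(F^\top C)^{-1}F^\top Y\hat v.$$
The first term is within $\epsilon\|a'\|\|r\|$ of $\langle\hat a,r\rangle=\langle a,r\rangle$. The second has absolute value at most $4\kappa^3\epsilon^2\|a'\|\|r\|$.

Q.E.D.

**Lemma 4.**

Let $(L,Y)$ be an $(S,s)$-sketch with $\beta\le1/2$, and let $\delta\le1/4$. Suppose that $H$ has at most $m$ rows and satisfies (3) on each subspace $\{La+Yv\}$ obtained by fixing two supports of size at most $s$. Obtain $L'$ by rounding the entries of $HL$ toward zero, with errors at most $\delta/m$. Then $(L',HY)$ is an $(S,s)$-sketch with errors $(\epsilon+6\delta,\ \beta+3\delta)$.

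Proof:

By (3), multiplication by $H$ adds at most $4\delta$ to $\epsilon$ and $2\delta$ to $\beta$. The columns of $L$ indexed by $S$ vanish, since those of $P_S^\top$ do. Also $a'_U=a_U$. Hence
$$\|(L'-HL)a\|\le\delta\|a_U\|\le\delta\|a'\|.$$
Rounding therefore adds at most $2\delta$ and $\delta$.

Q.E.D.

The sketches are arranged in levels. Choose $h$ with $m<2^h\le2m$, and put $s_\ell=2^{h-\ell}$ for $0\le\ell\le h$. Indices are appended to $S$ one at a time. Let $S_\ell$ consist of the first $s_\ell\lfloor|S|/s_\ell\rfloor$ of them, so that $S_0=\emptyset$ and $S_h=S$.

Put $\delta=1/(200\kappa^3(h+1)^2)$. Level $\ell$ stores an $(S_\ell,2s_\ell)$-sketch, and level 0 stores $(I,W)$. Whenever $|S|$ reaches a multiple of $s_\ell$, including zero, level $\ell\ge1$ is rebuilt from level $\ell-1$. Rebuildings proceed in increasing order of $\ell$, and each has two steps.

1. Apply Lemma 3 with $B=S_\ell\setminus S_{\ell-1}$.
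2. Apply Lemma 4 with a fresh sign matrix having $R_\ell$ rows.

Here $R_\ell$ is the least power of 4 exceeding $c_1s_\ell\delta^{-2}\log_2m$, for a large constant $c_1$. If that power is at least $m$, take $R_\ell=m$ and $H=I$ instead.

To *query* level $\ell$ is to apply Lemma 3 to a copy of it, with $B=S\setminus S_\ell$.

**Lemma 5.**

With probability at least $1/2$, every query of every level $\ell$ yields an $(S,s_\ell)$-sketch with $\epsilon\le1/(16\kappa^3)$ and $\beta\le1/2$. A query costs $O(m^{\omega-1}R_\ell)$ operations, and $R_\ell=O(s_\ell\kappa^6\lambda^5)$. All rebuildings together cost $O(\kappa^6m^\omega\lambda^7)$.

Proof:

Level $\ell$ is built at most $2^\ell$ times, so there are at most $4m$ rebuildings. In each, Lemma 4 involves at most $m^{4s_\ell}$ subspaces of dimension at most $6s_\ell+1$. These are determined before $H$ is drawn. For large $c_1$, (3) fails on some one of them with conditional probability at most $1/(8m)$.

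Suppose that no failure occurs. Since $4\kappa^3(7h\delta)^2\le\delta$, induction with Lemmas 3 and 4 bounds the errors at level $\ell$ by
$$\bigl(7\ell\delta,\ 59\ell(h+1)\kappa^3\delta\bigr).$$
A query counts as at most one more level. This gives the stated errors.

We have $R_{\ell-1}=O(R_\ell)$ and $|B|=O(R_\ell)$. A query or a rebuilding thus uses $O(mR_\ell^{\omega-1})=O(m^{\omega-1}R_\ell)$ operations for its products and inverses. The entries to be rounded are at most $2\kappa$ in magnitude, so bisection rounds each in $O(\lambda)$ operations. Summing $2^\ell m^{\omega-1}R_\ell\lambda$ over the levels gives the last bound.

Q.E.D.

## 4. CONVERGENCE OF THE BLOCK ALGORITHM.

Small subproblems need not be contractions. They are solved by gradient descent on the implicit Lagrangian of Mangasarian and Solodov [14].

**Lemma 6.**

Let $\hat D$ have order $n$ and $\kappa(\hat D)\le\kappa$, and let $0<\zeta\le1/2$. A vector $z$ with $\|z-\hat D|z|-\hat b\|\le\zeta\|\hat b\|$ can be found in $O(n^2\kappa^6\log(\kappa/\zeta))$ operations.

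Proof:

For scalars $u,z$ define the $C^1$ function
$$\psi(u,z)=\tfrac13\bigl[2u^2-6z^2+(3z-u)_+^2+(-3z-u)_+^2\bigr].$$
It equals
$$(u-|z|)^2\ \text{ if }|u|\le3|z|,\qquad \tfrac23u^2-2z^2\ \text{ if }u\ge3|z|,\qquad \tfrac43u^2+4z^2\ \text{ if }u\le-3|z|.$$
On each piece the Hessian has norm at most 8, and
$$|\psi_z|\le|\psi_u|,\qquad\tfrac13(u-|z|)^2\le\psi\le\psi_u^2.$$

For $u\in R^n$ put $z=\hat Du+\hat b$ and $\Psi(u)=\sum_j\psi(u_j,z_j)$. The gradient of $\Psi$ is Lipschitz with constant $16\kappa^2$. It equals $(I+\hat D^\top\Delta)g$ for some $\Delta$, where $g_j=\psi_u(u_j,z_j)$. Lemma 1 b) gives $\|\nabla\Psi\|^2\ge\Psi/(4\kappa^4)$.

A gradient step with step size $1/(16\kappa^2)$ therefore multiplies $\Psi$ by at most $1-1/(128\kappa^6)$. Start from $\Psi(0)=\|\hat b\|^2$. The residual of $z$ is $\hat D(u-|z|)$, which has norm at most $\kappa\sqrt{3\Psi}$. The bound follows.

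Q.E.D.

The algorithm starts with $S=\emptyset$ and repeats the following cycle.

1. Take the sketch for $S$ from level $h$. If $Y(0,0,1)=0$, solve $(I-D\Delta_S)z=b$, verify (1), and stop.
2. For $k=1,2,4,\dots$, run the search described below, until it accepts a vector $z\in R^U$.
3. Append to $S$ every $j\in U$ with $|z_j|\ge\|z\|_\infty/3$, recording the sign of $z_j$.

For a fixed tolerance $0<\zeta<1/m$, put
$$\mu=\|z_U^*\|,\qquad\mu_\infty=\|z_U^*\|_\infty,\qquad\Lambda=\{j\in U:|z_j^*|>\zeta\mu\}.$$

**Lemma 7.**

Suppose that whenever $\mu>0$ the search has two properties:

a) an accepted vector satisfies $\|z-z_U^*\|\le\mu_\infty/8$;

b) a vector is accepted if $k\ge|\Lambda|$.

Then all recorded signs are correct, and the values of $k$ tried in all cycles have sum $O(m\log(1/\zeta))$.

Proof:

An appended index has $|z_j|\ge7\mu_\infty/24>\mu_\infty/8$, so its sign is correct. An index that remains in $U$ has $|z_j^*|<3\mu_\infty/8+\mu_\infty/8$. Thus each cycle at least halves $\mu_\infty$.

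Membership in $\Lambda$ implies $\zeta\mu_\infty<|z_j^*|\le\mu_\infty$. So each $j$ belongs to $\Lambda$ in at most $1+\log_2(1/\zeta)$ cycles. In any one cycle $\Lambda$ is nonempty, and the values of $k$ tried have sum less than $4|\Lambda|$.

Q.E.D.

The search uses the parameters
$$\xi=\frac1{16\kappa^2},\qquad\zeta=\frac1{2^{15}\kappa^6m^2},\qquad K=\frac{k}{\xi^2},\qquad t=1+128\kappa^4\lceil\log_2(1/\zeta)\rceil.$$
Query the last level with $s_\ell\ge\min(m,tK)$ to obtain $(L,Y)$, and put $\rho=\|Y(0,0,1)\|$. Starting from $T=\emptyset$, perform at most $t$ rounds of the following steps.

- (i) For $z,u\in R^T$ write $(L^\top Y(z,u,1))_T=G_1z-G_2u-g_0$. Obtain $z$ from Lemma 6, applied to $\hat D=G_1^{-1}G_2$ and $\hat b=G_1^{-1}g_0$ with the bound $2\kappa$ and the tolerance $\zeta$.
- (ii) Accept $z$ if $\|Y(z,|z|,1)\|\le\rho/(48\kappa^2m)$.
- (iii) Otherwise compute $g=(L^\top Y(z,|z|,1))_U$. Form $T'$ by adding to $T$ the indices of the $K$ entries of $g$ of largest magnitude, or all of $U$ if $|U|\le K$. Continue with $T'$ in place of $T$.

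**Lemma 8.**

On the event of Lemma 5, this search has properties a) and b) of Lemma 7. It costs $O(k\kappa^{18}m^{\omega-1}\lambda^7)$ operations.

Proof:

All index sets used below have size at most $s_\ell$. For such a set $J$ and an $s_\ell$-sparse $v$, the sketch gives
$$\|(L^\top Yv-P_SWv)_J\|\le\xi\|P_SWv\|. \tag{5}$$
Taking $z=0$ in (4) gives $\mu/(2\kappa)\le\rho\le3\kappa\mu$.

By (5), we have $\|G_1-I\|\le\xi$, $\|G_2-\tilde D_{TT}\|\le\xi\kappa$, and $\|g_0\|\le2\|\tilde b\|$. Hence $\|\hat D-\tilde D_{TT}\|\le4\xi\kappa<1/(2\kappa)$, and Lemmas 1 and 2 give $\kappa(\hat D)\le2\kappa$. Also $\|\hat b\|\le8\kappa\mu$. Step (i) therefore ensures $\|g_T\|\le16\kappa\zeta\mu$.

Let $r$ and $e$ be as in Lemma 2. If $z$ is accepted, then
$$e\le\kappa\|r\|\le\frac{2\kappa\rho}{48\kappa^2m}\le\frac{\mu}{8m}\le\frac{\mu_\infty}8.$$
This is a).

Suppose now that $k\ge|\Lambda|$, and define $T'$ in every round as in (iii). By (5), the selected entries of $g$ have norm at most $2\|r\|$. Thus $|g_j|\le2\|r\|/\sqrt K$ for $j\in U\setminus T'$. Using (5) again,
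$$\|r_{\Lambda\setminus T'}\|\le3\xi\|r\|,\qquad\|r_T\|\le\xi\|r\|+16\kappa\zeta\mu.$$

Apply (4) with $J=T\cup(\Lambda\setminus T')$. Since $\|r\|\le2\kappa e$, we have $\kappa\|r_J\|\le e/2+16\kappa^2\zeta\mu$. Furthermore, $U\setminus J$ is contained in $(T'\setminus T)\cup(U\setminus\Lambda)$. It follows that
$$e\le4\kappa^2\bigl(\|z^*_{T'\setminus T}\|+9m\zeta\mu\bigr). \tag{6}$$

If $\|z^*_{T'\setminus T}\|\le9m\zeta\mu$, then
$$\|Y(z,|z|,1)\|\le3\kappa e\le432\kappa^4m\zeta\rho,$$
and $z$ is accepted. Otherwise (6) gives $\|z^*_{U\setminus T}\|\le e\le8\kappa^2\|z^*_{T'\setminus T}\|$, so that
$$\|z^*_{U\setminus T'}\|^2\le\Bigl(1-\frac1{64\kappa^4}\Bigr)\|z^*_{U\setminus T}\|^2.$$
After $t-1$ rounds of the second kind, $\|z^*_{U\setminus T}\|\le\zeta\mu$. The next round is then of the first kind. This proves b).

We have $s_\ell=O(k\kappa^8\lambda)$ and $|T|=O(R_\ell)$. A round costs $O(m^{\omega-1}R_\ell)$ for products, inversion and sorting, and $O(ms_\ell\kappa^6\lambda)$ for Lemma 6. Both are $O(k\kappa^{14}m^{\omega-1}\lambda^6)$. There are $O(\kappa^4\lambda)$ rounds.

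Q.E.D.

**Theorem 1.**

Let $M$ be a P-matrix, and let an integer $\kappa\ge\kappa(D)$ be given. For every $q$, a randomized algorithm finds the exact solution of $(q,M)$ in an expected
$$O\bigl(\kappa^{18}m^\omega\log^8(m\kappa)\bigr)$$
operations.

Proof:

Forming $D$ and $b$ costs $O(m^\omega)$. On the event of Lemma 5, the test in step 1 holds exactly when $z_U^*=0$. In that case $|z^*|=\Delta_Sz^*$, so the linear system yields $z^*$. Lemmas 5, 7 and 8 bound the work by $O(\kappa^{18}m^\omega\lambda^8)$.

Abandon a run if it exceeds this bound, meets a singular pivot, or fails the verification. Then start again with new random bits. The output is always correct, and the expected number of runs is at most two.

Q.E.D.

## 5. THE CASE OF A CONTRACTION.

For a Euclidean contraction the search can be made convex. Sketches of constant accuracy then suffice, and the leading term no longer depends on the conditioning.

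**Theorem 2.**

Let $N\ge2$ be a given integer, and suppose that $I+M$ is invertible and $\|D\|\le1-1/N$. For every $q$, a randomized algorithm finds the exact solution of $(q,M)$ in an expected
$$O\bigl(m^\omega+m^2N^4\log^6(mN)\bigr)$$
operations.

Proof:

Keep the cycle of Section 4, but replace the sketches and the search. For $v=(z,u,\tau)$ put $Q(v)=\|u\|^2-\|z\|^2$. If $\tau=0$, then $z=Du+Wv$, and so
$$\|z\|^2\le(1-1/N)\|u\|^2+N\|Wv\|^2.$$
Multiplying by $1+1/(2N)$ gives
$$Q(v)+2N\|Wv\|^2\ge\|v\|^2/(2N)\qquad(\tau=0). \tag{7}$$

*The sketches.* Put $\|v\|_S=\min_c\|W(v+V_Sc)\|$. Use the schedule of Section 3, with $Y_0=W$ and $Y_\ell=H\Pi Y_{\ell-1}$. Now $\Pi$ is the orthogonal projector whose kernel is the range of $Y_{\ell-1}V_B$, where $B=S_\ell\setminus S_{\ell-1}$. The sign matrix $H$ has $R_\ell=\Theta(\ell s_\ell\delta_\ell^{-2})$ rows, where $\delta_\ell=(\ell^{-2}+h^{-1})/8$.

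There are at most $2^{3\ell s_\ell}$ supports of size $\min(m,3s_\ell)$. By (3), except with probability $4^{-\ell}/2$, the matrix $H$ preserves $\|\Pi Y_{\ell-1}v\|^2$ within factors $1\pm\delta_\ell$ for all $3s_\ell$-sparse $v$. The total failure probability is at most $1/2$. Assume that no failure occurs.

Since $\|\Pi Y_{\ell-1}v\|=\min_c\|Y_{\ell-1}(v+V_Bc)\|$ and $\sum_\ell\delta_\ell<1/3$, induction gives
$$\tfrac12\|v\|_{S_\ell}^2\le\|Y_\ell v\|^2\le2\|v\|_{S_\ell}^2\qquad(v\ \text{is }3s_\ell\text{-sparse}). \tag{8}$$
By (7) and (8), each $Y_{\ell-1}V_B$ has full column rank. Both $R_{\ell-1}$ and $R_\ell$ are $O(\ell^5s_\ell)$, so the rebuildings cost
$$O\Bigl(\sum_\ell2^\ell\ell^{15}ms_\ell^{\omega-1}\Bigr)=O(m^\omega).$$
We also have $R_\ell=O(s_\ell\log^3m)$.

*The starting point.* Put $v^*=(z^*,|z^*|,1)$ and $\rho=\|Y_h(0,0,1)\|$. Since $Wv^*=0$, we have $\|(0,0,1)\|_S=\|(z_U^*,|z_U^*|,0)\|_S$. Then (7) and (8) give $\mu/(2N)\le\rho\le3\mu$.

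Let $v^h=(0,0,1)$. For $\ell=h,h-1,\dots$, choose $v^{\ell-1}=v^\ell+V_Bc$ so that $Y_{\ell-1}v^{\ell-1}=\Pi Y_{\ell-1}v^\ell$. The linear map $v^\ell\mapsto c$ is stored when level $\ell$ is built. Then $v^\ell$ is supported on $S\setminus S_\ell$, is computed in $O(ms_\ell)$ operations, and satisfies $\|Y_\ell v^\ell\|^2\le2\rho^2$.

*The search.* Put $\zeta=2^{-10}N^{-2}m^{-1}$ and $t=34N^2\lceil\log_2(2^{15}N^2m)\rceil$. Take the last level with $s_\ell\ge\min(m,tk)$. Let $\mathcal C$ be the convex set of vectors $(z,u,1)$ such that

- $z_j=u_j=0$ for $j\in S_\ell$;
- $u_j=(\Delta_S)_{jj}z_j$ for $j\in S\setminus S_\ell$;
- $u_j\ge|z_j|$ for $j\in U$.

Put $f(v)=Q(v)+4N\|Y_\ell v\|^2$, which is a quadratic form. If $w$ is a $3s_\ell$-sparse difference of points of $\mathcal C$, then
$$\|w\|^2/(2N)\le f(w)\le17N\|w\|^2. \tag{9}$$
For the lower bound apply (7) to $w+V_{S_\ell}c$, where $c$ attains $\|w\|_{S_\ell}$, and use (8). The upper bound follows from (8) and $\|Ww\|^2\le2\|w\|^2$.

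Starting at $v^\ell$, perform $t$ steps. Each replaces $v$ by a minimizer $v'$ of
$$f(v)+\nabla f(v)^\top(v'-v)+17N\|v'-v\|^2$$
among those $v'\in\mathcal C$ that add at most $k$ indices of $U$ to the support of $v$. This expression separates over the pairs $(z_j,u_j)$. A step therefore consists of planar projections and a sort, and all vectors stay $3s_\ell$-sparse. At the end, accept $z_U$ if $f(v)\le\rho^2/(1152Nm)$.

For property a), let $c$ attain $\|v\|_{S_\ell}$ and put $w=v+V_{S_\ell}c-v^*$. Then
$$Q(w)=Q(v)-2\sum_{j\in U}(u_j|z_j^*|-z_jz_j^*)\le Q(v).$$
By (7) and (8), $\|z_U-z_U^*\|^2\le2Nf(v)$. An accepted vector thus has error at most $\rho/(24\sqrt m)\le\mu_\infty/8$.

For property b), let $k\ge|\Lambda|$. Obtain $\tilde v\in\mathcal C$ from $v^*$ by setting to zero the pairs outside $(S\setminus S_\ell)\cup\Lambda$. Then
$$0\le f(\tilde v)\le32Nm\zeta^2\mu^2\le\rho^2/(2304Nm).$$
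With $\alpha=1/(34N^2)$, the point $v+\alpha(\tilde v-v)$ is admissible in each step. The two bounds in (9) therefore give
$$f(v')\le(1-\alpha)f(v)+\alpha f(\tilde v).$$
Since $f(v^\ell)\le8N\rho^2$, the test is met after $t$ steps.

A search costs $O(tmR_\ell)=O(kmt^2\log^3m)$. By Lemma 7, all searches together cost $O(m^2N^4\log^6(mN))$. Failed runs are restarted as in Theorem 1.

Q.E.D.

It remains to pass from a $p$-norm to the Euclidean norm. The Gaussian argument in the next proof is that of Marcinkiewicz and Zygmund [15], and changes of density of this kind go back to Johnson and Jones [10]. We also need a bound on the weights.

**Lemma 9.**

If $\|A\|_p\le1-1/N$, where $1\le p\le\infty$ and $N\ge2$, then there is a positive diagonal matrix $\Omega$ with $\|\Omega A\Omega^{-1}\|\le1-1/(2N)$. Its diagonal entries differ by a factor at most $2Nm^{3/2}$.

Proof:

Put $\theta=1-1/(2N)$. For a symmetric positive semidefinite $X$ of trace one, put
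$$\alpha_i=X_{ii}^{1/2},\qquad\beta_i=(AXA^\top)_{ii}^{1/2}.$$
Then $\|\beta\|_p\le(1-1/N)\|\alpha\|_p$. For $p<\infty$, this follows by taking expectations in $\|Ag\|_p^p\le\|A\|_p^p\|g\|_p^p$, where $g$ is centered Gaussian with covariance $X$. For $p=\infty$, use $\beta_i\le\sum_j|A_{ij}|\alpha_j$.

Let $\nu$ be the largest of zero and the numbers $\theta^2\alpha_i^2-\beta_i^2$. Then $\theta\alpha_i\le\beta_i+\sqrt\nu$ for every $i$, so $\|\alpha\|_p/(2N)\le m\sqrt\nu$. Since $\|\alpha\|_p\ge m^{-1/2}$, we obtain $\nu\ge\nu_0=1/(4N^2m^3)$.

By the minimax theorem there is a nonnegative diagonal $\Omega$, with $\operatorname{tr}\Omega^2=1$, such that $\theta^2\Omega^2-A^\top\Omega^2A-\nu_0I$ is positive semidefinite. This gives $\nu_0\le\Omega_{ii}^2\le1$ and the norm bound.

Q.E.D.

**Theorem 3.**

Let $N\ge2$ be a given integer, and let $I+M$ be invertible. Suppose that
$$\|\Gamma D\Gamma^{-1}\|_p\le1-1/N$$
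for some $p\in[1,\infty]$ and some positive diagonal $\Gamma$ whose diagonal entries differ by a factor at most $2^N$. Then $M$ is a P-matrix. For every $q$, a randomized algorithm finds the exact solution of $(q,M)$ in an expected $O(N^4m^\omega\log^6(mN))$ operations, without knowledge of $p$ or $\Gamma$.

If $\Gamma$ is given, the restriction on its entries can be dropped.

Proof:

A positive diagonal similarity of $M$ acts in the same way on $D$. It preserves the principal minors and rescales the solution. This proves the last sentence, since a given $\Gamma$ can be absorbed into $M$.

For $w\in R^m$ put $D_w=e^{\operatorname{diag}w}De^{-\operatorname{diag}w}$, and let $\gamma=2N+2\lceil\log_2m\rceil$. Lemma 9 provides $w^*\in[0,\gamma]^m$ with $\|D_{w^*}\|\le1-1/(2N)$. In particular, $M$ is a P-matrix. We shall compute a $w$ with $\|D_w\|\le1-1/(16N)$ and then apply Theorem 2. We may assume $D\ne0$.

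Choose a power of two $t$ with $4N\log_2m\le t<8N\log_2m$. Put
$$\Phi(w)=\operatorname{tr}(D_w^\top D_w)^t,\qquad\phi(w)=\frac{\ln\Phi(w)}{2t}.$$
Then $\ln\|D_w\|\le\phi(w)\le\ln\|D_w\|+1/(8N)$. We stop when $\Phi(w)\le(1-1/(16N))^{2t}$. Until then the gap $g=\phi(w)-\phi(w^*)$ exceeds $1/(4N)$.

The function $\phi$ is convex (compare [21]). Indeed, $e^{\phi(w)}$ is a Schatten norm of $D_w$, and it is unchanged by adding an imaginary vector to $w$, so the three lines theorem applies. The gradient is given by
$$\partial_i\phi=\bigl[(D_wD_w^\top)^t-(D_w^\top D_w)^t\bigr]_{ii}\big/\Phi(w).$$
It has 1-norm at most 2 and costs $O(m^\omega\log t)$ operations. Along a direction of maximum norm one, $\Phi''$ is a sum of $(4t)^2$ traces. Hölder's inequality bounds each of them by $\Phi$. Hence $\phi''\le8t$.

Put $\epsilon_0=1/(64tN\gamma)$, $\epsilon=\ln(1+\epsilon_0)$, and $n=2\gamma/\epsilon_0$. The box $[0,n\epsilon]^m$ contains $w^*$. Start at $w=0$. In each step move every coordinate by $\epsilon$ against the sign of its partial derivative, unless this would leave the box. The numbers $e^{w_i}$ remain rational.

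This step minimizes the linearization of $\phi$ among the steps of maximum norm at most $\epsilon$ that stay in the box. One such step is $(w^*-w)/n$. By convexity, the new gap is at most
$$g-g/n+4t\epsilon_0^2\le\bigl(1-1/(2n)\bigr)g.$$
The initial gap is at most $2\gamma$, so $O(n\log(N\gamma))$ steps suffice. Since $n=O(N^4\log^3m)$, the scaling costs $O(N^4m^\omega\log^5(mN))$. Theorem 2 completes the proof.

Q.E.D.

## 6. IMPLEMENTATION DETAILS OF THE ALGORITHMS.

Nested exact pivots might be expected to produce very long numbers. The rounding in Lemma 4 prevents this.

**Lemma 10.**

For rational $M$ and $q$, all numbers computed by the algorithm of Theorem 1 have length polynomial in $\kappa$ and the input length.

Proof:

Let $F_j$, $C_j$ and $H_j$ be the matrices used to build the present level $j$. Let $G$ consist of the block rows $F_j^\top H_{j-1}\cdots H_1$ for $1\le j\le\ell$. Each $F_j$ consists of columns of $I$ or of a rounded matrix, so the entries of $G$ have $O(\lambda^2)$ bits.

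Induction on $\ell$ shows that the second matrix stored at level $\ell$ has the form
$$H_\ell\cdots H_1(W-A_{S_\ell}X),\qquad\text{where }\ G(W-A_{S_\ell}X)=0.$$
Block elimination shows that $\det(GA_{S_\ell})$ is the product of the nonzero determinants of the pivots $F_j^\top C_j$. Thus $X=(GA_{S_\ell})^{-1}GW$, and Cramer's rule bounds the length of its entries.

Every other matrix is obtained from the data or a stored pair by a bounded number of products and inversions. The iteration in Lemma 6 applies polynomially many affine maps whose coefficients have a common denominator of polynomial length. Apart from the stored pairs, only index sets and signs pass from one round to the next.

Q.E.D.

We do not claim this property for the algorithms of Theorems 2 and 3. The problems they cover can, however, be passed to Theorem 1 after scaling, with $\kappa=16N$.

Since every answer is verified, the bounds $\kappa$ and $N$ need not be known in advance. One can try successive powers of two, making a sufficiently large constant number of truncated runs for each. For Theorem 2, begin at the value that balances its two terms, or at 2 if that is larger. The expected costs keep their stated order.

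## 7. CONCLUSIONS.

The sign-fixing principle of the modulus algorithm applies to every P-matrix, and for a bounded condition number it runs in essentially matrix multiplication time. A smaller exponent of $m$ would give a faster exact solver for well-conditioned linear systems. Indeed, let $\|D\|\le1/2$ and $(I-D)z=b$. Adding $2\|b\|_1$ to every component of $z$ gives a nonnegative vector, which solves an equation of the form (1).

The bounds are polynomial in $\kappa$ and $N$, not in their logarithms. They therefore do not give a polynomial algorithm for all P-matrices, and they improve on earlier work only for moderate conditioning. For example, Theorem 2 is subcubic when $\omega<3$ and $N\le m^c$ with a fixed $c<1/4$. The bounds count arithmetic operations rather than bit operations, and no numerical tests have been made. A deterministic version, and a substantial reduction of the exponent 18, remain to be found.

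## REFERENCES

1. J. L. Bentley and J. B. Saxe, "Decomposable Searching Problems I: Static-to-Dynamic Transformation," Journal of Algorithms 1 (1980) 301-358.

2. J. R. Bunch and J. E. Hopcroft, "Triangular Factorization and Inversion by Fast Matrix Multiplication," Mathematics of Computation 28 (1974) 231-236.

3. C. Chen and Y. Xia, "Linear Flip Complexity of the Gauss-Southwell Rule for Absolute Value Equations," arXiv:2609.12763, 2026.

4. M. B. Cohen, Y. T. Lee and Z. Song, "Solving Linear Programs in the Current Matrix Multiplication Time," Journal of the ACM 68 (2021) Article 3.

5. R. W. Cottle, J.-S. Pang and R. E. Stone, The Linear Complementarity Problem, (Academic Press, Boston, 1992).

6. C. Daskalakis, G. Farina and B. H. Zhang, "Polynomial-Time Computation of $\ell_p$-Contraction Fixed Points for Even $p$," arXiv:2607.23863, 2026.

7. M. E.-Nagy and L. A. Végh, "Handicap Reduction for Linear Complementarity Problems," arXiv:2605.10701, 2026.

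8. J. Fearnley, "How OpenAI Solved the $L_\infty$-Norm Contraction Problem in Polynomial Time," arXiv:2612.02217, 2026.

9. A. Hadjidimos and M. Tzoumas, "Nonstationary Extrapolated Modulus Algorithms for the Solution of the Linear Complementarity Problem," Linear Algebra and its Applications 431 (2009) 197-210.

10. W. B. Johnson and L. Jones, "Every $L_p$ Operator is an $L_2$ Operator," Proceedings of the American Mathematical Society 72 (1978) 309-312.

11. N. W. Kappel and L. T. Watson, "Iterative Algorithms for the Linear Complementarity Problem," Report CS84002-R, Virginia Polytechnic Institute and State University (numbering follows the report); International Journal of Computer Mathematics 19 (1986) 273-297.

12. M. Kojima, N. Megiddo, T. Noma and A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, (Springer, Berlin, 1991).

13. H. Ma, L. A. Végh and A. Vladu, "Newton Steps are Faster for Linear Complementarity Problems," arXiv:2611.07815, 2026.

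14. O. L. Mangasarian and M. V. Solodov, "Nonlinear Complementarity as Unconstrained and Constrained Minimization," Mathematical Programming 62 (1993) 277-297.

15. J. Marcinkiewicz and A. Zygmund, "Quelques inégalités pour les opérations linéaires," Fundamenta Mathematicae 32 (1939) 115-121.

16. D. Needell and J. A. Tropp, "CoSaMP: Iterative Signal Recovery from Incomplete and Inaccurate Samples," Applied and Computational Harmonic Analysis 26 (2009) 301-321.

17. "Polynomial-Time Fixed-Point Computation in Every Fixed $\ell_p$ Norm," arXiv:2612.20066, 2026.

18. M. Radons, "Direct Solution of Piecewise Linear Systems," Theoretical Computer Science 626 (2016) 97-109.

19. T. Sarlós, "Improved Approximation Algorithms for Large Matrices via Random Projections," Proceedings of the 47th IEEE Symposium on Foundations of Computer Science (2006) 143-152.

20. U. Schäfer, "On the Modulus Algorithm for the Linear Complementarity Problem," Operations Research Letters 32 (2004) 350-354.

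21. R. S. Sezginer and M. L. Overton, "The Largest Singular Value of $e^XA_0e^{-X}$ is Convex on Convex Sets of Commuting Matrices," IEEE Transactions on Automatic Control 35 (1990) 229-230.

22. S. Shalev-Shwartz, N. Srebro and T. Zhang, "Trading Accuracy for Sparsity in Optimization Problems with Sparsity Constraints," SIAM Journal on Optimization 20 (2010) 2807-2832.

23. W. M. G. van Bokhoven, "A Class of Linear Complementarity Problems is Solvable in Polynomial Time," unpublished paper, Dept. of Electrical Engineering, University of Technology, The Netherlands, 1980.

24. R. Vershynin, "Introduction to the Non-Asymptotic Analysis of Random Matrices," in: Compressed Sensing, Eds. Y. C. Eldar and G. Kutyniok, (Cambridge University Press, 2012) pp. 210-268.

25. M. Zamani and M. Hladík, "Error Bounds and a Condition Number for the Absolute Value Equations," Mathematical Programming 198 (2023) 85-113.
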